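# Nearly Tight Landmark and Kernel-Evaluation Bounds for Kernel Support Vector Machines via the Effective Dimension of the Support Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two structures are commonly used to speed up kernel support vector machines (SVMs). Nyström methods use the low rank of the kernel matrix, and semismooth Newton methods use the fact that only the support vectors enter the final linear system. We ask what training costs when only the support vectors have low effective dimension, while their identity is unknown and the other points are arbitrary. We consider bounded kernels, no bias term, regularization parameter $\lambda$, a given bound $d$ on this dimension, and a fixed additive accuracy in the averaged objective.

We show that $\tilde O(\sqrt{d/\lambda})$ landmarks suffice and can be found in polynomial time by reading only their own columns of the kernel matrix. This holds for the $L_1$-loss, and for the $L_2$-loss when the optimal slacks are bounded. For Lipschitz losses, including the $L_1$-loss, $\tilde O(d/\lambda)$ kernel evaluations suffice if other computation is not counted. For general kernels, $n\ge1/\lambda$ training points, $d$ above a constant and landmarks taken from the data, both bounds are optimal up to logarithmic factors. At a fixed cost parameter, the worst-case costs are thus about $\sqrt{nd}$ landmarks and $nd$ kernel evaluations.

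**Keywords:** Support vector machines · Kernel methods · Nyström methods · Effective dimension · Query complexity

## 1 Introduction

Kernel SVMs are standard tools for nonlinear classification, but they are expensive on large datasets. The kernel matrix of $n$ points has $n^2$ entries, and on noisy data a constant fraction of the points appear in the classifier. The linearization framework of Zhang et al. (2012) treats both difficulties by restricting the classifier to the span of a few landmarks.

Jiang and Li (2020) combine this framework with the semismooth Newton method of Yin and Li (2019). Their approach draws on low rank in its first step and on a small active set in its second. They also observe that about $\sqrt n$ landmarks work well at a fixed cost parameter.

The final Newton system involves only the kernel matrix of the support vectors. Its effective dimension $d_S$ is at most the number of support vectors and at most the effective dimension $d_K$ of the whole kernel matrix. It can be far smaller than both. This leads to the question of whether $d_S$ controls the cost of training.

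**Related Works.** We compare bounds at fixed accuracy. A fixed cost parameter corresponds to $\lambda=\Theta(1/n)$.

Without structural assumptions, Pegasos (Shalev-Shwartz et al. 2011) uses $\tilde O(1/\lambda)$ expansion points and $\tilde O(1/\lambda^2)$ kernel evaluations. Cesa-Bianchi et al. (2015) show that the latter is optimal. Cotter et al. (2013) obtain classifiers with $O(\|w\|^2)$ terms, which is again of order $1/\lambda$ in the worst case.

Ridge leverage sampling uses $\tilde O(d_K)$ landmarks and $\tilde O(nd_K)$ evaluations (Musco and Musco 2017). Della Vecchia et al. (2024) analyze it for convex Lipschitz losses, and Fernández et al. (2019) prove a matching evaluation bound for ridge regression. Marteau-Ferey et al. (2019) use the effective dimension of the Hessian at the optimum. They require generalized self-concordance, which neither SVM loss has.

**Our Contributions.** Suppose that a bound $d\ge d_S$ is given, in the setting of Section 2.

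1. An adaptive procedure finds $\tilde O(\sqrt{d/\lambda})$ landmarks whose reduced linear SVM is nearly optimal (Theorem 1). For the $L_2$-loss, the bound also depends on the largest optimal slack.
2. For Lipschitz losses, $\tilde O(d/\lambda)$ kernel evaluations suffice (Theorem 2). This variant is not claimed to run in polynomial time.
3. For both SVM losses and general kernels, neither bound can be improved by more than logarithmic factors, provided that $n\ge1/\lambda$, $d$ exceeds a constant and the landmarks are training points (Theorem 3).

So at a fixed cost parameter, $d_S$ can replace $d_K$ in the number of kernel evaluations for the $L_1$-loss. It cannot replace $d_K$ in the number of landmarks, where the correct order is $\sqrt{nd_S}$.

Section 2 gives the model, and Section 3 describes the approach. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. The proofs are in the appendices.

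**Notations.** We write $\|\cdot\|$ for the Hilbert norm and $(t)_+=\max(t,0)$. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of the logarithms of the parameters.

## 2 Preliminaries

### 2.1 Kernel SVMs

Let $(x_i,y_i)$, $i=1,\dots,n$, be training data with $y_i\in\{-1,1\}$. Let $\kappa$ be a positive semidefinite kernel with feature map $\psi$, kernel matrix $K$ and $\kappa(x_i,x_i)\le1$. Put $a_i=y_i\psi(x_i)$. For $0<\lambda\le1$ and a convex loss $\ell$, consider

$$
\min_w\ F(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell(\langle a_i,w\rangle). \tag{1}
$$

The $L_1$-loss SVM with cost parameter $C$ has $\ell(z)=(1-z)_+$ and $\lambda=1/(Cn)$. The $L_2$-loss SVM has $\ell(z)=\frac12(1-z)_+^2$ and $\lambda=1/(2Cn)$.

An algorithm knows the labels, may evaluate entries of $K$, and returns the coefficients of a vector $w=\sum_i\alpha_ia_i$. We call $w$ *$s$-sparse* if it has such a representation with at most $s$ nonzero coefficients. It has *mass at most $B$* if it has one with $\sum_i|\alpha_i|\le B$.

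The reduced linear SVM for a set of Nyström landmarks is (1) restricted to the span of those landmarks. Throughout, we work in the span of the $a_i$.

### 2.2 Effective dimension of the support vectors

The minimizer $w^*$ of (1) satisfies

$$
w^*=\frac1{\lambda n}\sum_ig_ia_i,\qquad -g_i\in\partial\ell(\langle a_i,w^*\rangle). \tag{2}
$$

Fix such multipliers. Let $S=\{i:g_i\ne0\}$ be the set of support vectors and $K_S$ its kernel matrix. Define

$$
d_S=\operatorname{tr}\big(K_S(K_S+\lambda nI)^{-1}\big).
$$

The same formula with $K$ defines $d_K$. We have $d_S\le\min\{|S|,d_K,1/\lambda\}$.

**Assumption 1.** Numbers $d\in[1,1/\lambda]$ and $G\ge1$ are given with $d_S\le d$, and one of the following holds.

- **(L)** The loss is nonnegative and 1-Lipschitz, $\ell(0)\le1$, and $G=1$.
- **(Q)** The loss is the $L_2$-loss, and $(1-\langle a_i,w^*\rangle)_+\le G$ for all $i$.

In both cases $|g_i|\le G$, $F(w^*)\le1$ and $\|w^*\|\le\sqrt{2/\lambda}$. The slack condition follows from a bound on the optimal decision values. Jiang and Li (2020) also assume bounded decision values.

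## 3 An adaptive linearization approach

The square root has a simple source. If $S$ were known, about $k\ge d$ landmarks from $S$ would approximate $w^*$ with squared error $d/(\lambda k)$. A further $k$ uniform landmarks would reduce the mean squared effect on the decision values to about $d/(\lambda k^2)$.

The difficulty is that $S$ is unknown. A few rare support vectors may be essential for classifying many other points. We search for them by a game between the training points and several pools of candidates.

### 3.1 Parameters and pools

Let $\varepsilon\in(0,1)$ and let $c_0$ be a large absolute constant. Set

$$
\Lambda=\Big\lceil c_0\ln\frac{2Gn}{\lambda\varepsilon}\Big\rceil,\qquad
A=2\Lambda G\sqrt{d/\lambda},\qquad
k=\Big\lceil\Lambda\Big(\frac A\varepsilon+\frac{\lambda A^2}{\varepsilon^2}\Big)\Big\rceil. \tag{3}
$$

If $k>n$, we take all points as landmarks, which meets the bounds below. So assume $k\le n$. Let $J\ge1$ be the least integer with $2^Jk\ge1/\lambda$, and put

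$$
p_j=\frac1{2^jk},\qquad B_j=A^2p_j,\qquad \mu=\frac{\lambda\Lambda}{\varepsilon},\qquad T=k^2.
$$

By (3), $A/k\le\varepsilon/\Lambda$ and $\mu B_j\le\mu A^2/k\le1$.

Draw independent uniform indices $i_1,i_2,\dots$. For $0\le j\le J$, the *pool* $C_j$ consists of the first $2^{j+1}\Lambda k$ of them. All points of $C_0$ are landmarks, and $V$ denotes their span. We use one of two subsets of $V$:

- $\mathcal V_{\rm ball}=\{v\in V:\|v\|\le2/\sqrt\lambda\}$.
- $\mathcal V_{\rm sp}$ consists of those $v\in\mathcal V_{\rm ball}$ for which some $I_v\subseteq C_0$ with $|I_v|\le\lambda A^2$ satisfies

$$
\operatorname{dist}\big(v,\operatorname{span}\{a_i:i\in I_v\cup\{i_1,\dots,i_s\}\}\big)\le4A/\sqrt s\qquad(1\le s\le k). \tag{4}
$$

The loss is measured on a list $R$ of $m$ indices. Write $Xw=(\langle a_r,w\rangle)_{r\in R}$ and $\langle\beta,z\rangle_m=\frac1m\sum_r\beta_rz_r$. With $\ell^*$ the convex conjugate, define

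$$
L^*(\beta)=\frac1m\sum_r\ell^*(\beta_r),\qquad
L(z)=\max_{\|\beta\|_m\le2}\{\langle\beta,z\rangle_m-L^*(\beta)\}.
$$

The function $L$ is nonnegative and 2-Lipschitz in $\|\cdot\|_m$. In case (L) it equals the average loss. In case (Q) it equals the average loss when $\|(1-z)_+\|_m\le2$, and exceeds 2 otherwise.

### 3.2 The algorithm

Each pool $j\ge1$ keeps its own landmark list, initially empty. Let $P_j$ be the orthogonal projector onto the current span of that list.

**Algorithm 1.** $\mathrm{Estimate}_j(y,B)$, for an explicit combination $y$ of points in $R\cup C_j$ with mass at most $B$.

1. With probability $1-p_j$, return $P_jy$.
2. Otherwise sample $y'\in\{0\}\cup\{\pm Ba_i\}$ according to the coefficients of $y$, so that $\mathbb Ey'=y$.
3. Return $P_jy+p_j^{-1}(I-P_j)y'$, and add the sampled point, if any, to list $j$.

**Algorithm 2.** Training with a list $R$ and a set $\mathcal V\in\{\mathcal V_{\rm ball},\mathcal V_{\rm sp}\}$.

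Let $\beta_1$ minimize $L^*$ on $\|\beta\|_m\le2$. For $j\ge1$, let $q_{1j}$ be uniform on the set $\{\pm a_i:i\in C_j\}$. For $t=1,\dots,T$:

1. Put $u_t=\frac1m\sum_r\beta_{tr}a_r$, $w_{tj}=B_j\sum_aq_{tj}(a)a$ and $h_{tj}=u_t+\mu w_{tj}$.
2. Let $v_t$ minimize $\frac\lambda2\|v\|^2+\langle u_t,v\rangle$ over $\mathcal V$.
3. Put $\hat w_{tj}=\mathrm{Estimate}_j(w_{tj},B_j)$, $\hat h_{tj}=\mathrm{Estimate}_j(h_{tj},3)$ and $\hat w_t=v_t+\sum_j\hat w_{tj}$.
4. Update $q_{t+1,j}(a)\propto q_{tj}(a)\big(1-\frac{p_j}{12}\langle a,\hat h_{tj}\rangle\big)$.
5. Let $\beta_{t+1}$ maximize $\langle\beta,X\hat w_t\rangle_m-L^*(\beta)-\frac{\varepsilon T}8\|\beta-\beta_t\|_m^2$ over $\|\beta\|_m\le2$.

Return $\hat w=\frac1T\sum_t\hat w_t$.

The algorithm needs only the kernel entries between $C_0$ and $R\cup C_0$, and between list $j$ and $R\cup C_j$. The expected length of list $j$ is at most $2Tp_j=2k/2^j$.

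**Remark.** Sampled primal–dual methods for kernel classification go back to Clarkson et al. (2012). Karmarkar et al. (2025) refine a low-rank model of a game using full matrix–vector products. Here the corrections made by Algorithm 1 are mutually orthogonal, so Bessel's inequality controls their total effect. As a result, $T$ rounds need only $O(\sqrt T)$ new landmarks in expectation.

## 4 Error analysis

The first result uses all training points as $R$, together with $\mathcal V_{\rm ball}$. Its proof is in Appendix A.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there is a randomized algorithm that selects*

$$
\tilde O\Big(\frac G\varepsilon\sqrt{\frac d\lambda}+\frac{G^2d}{\varepsilon^2}\Big)
$$

*training points as landmarks and evaluates only their columns of $K$. With probability at least $9/10$, it returns $\hat w$ in their span with $F(\hat w)\le F(w^*)+\varepsilon$. For the $L_1$- and $L_2$-losses, its number of arithmetic operations is polynomial in $n,G,1/\lambda,1/\varepsilon$.*

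The reduced linear SVM on these landmarks therefore has optimal value within $\varepsilon$ of $F(w^*)$. It can be passed to any linear solver, including the semismooth Newton method.

The second result uses a random list $R$, together with $\mathcal V_{\rm sp}$. Its proof is in Appendix B.

**Theorem 2.** *Under Assumption 1 (L), for every $\varepsilon\in(0,1)$ there is a randomized algorithm that makes $\tilde O\big(d/(\lambda\varepsilon^5)\big)$ kernel evaluations and returns $\hat w$ with $F(\hat w)\le F(w^*)+\varepsilon$ with probability at least $9/10$.*

Theorem 2 counts kernel evaluations only. Minimizing over $\mathcal V_{\rm sp}$ enumerates subsets of size $\tilde O(d)$.

**Remark.** The gap from the earlier bounds can be quadratic. Take the $L_1$-loss, $\lambda=1/n$ with $n$ large, and orthonormal vectors $e,e_1,e_2,\dots$. Let half of the $a_i$ equal $\sqrt\lambda e$ and the others $4\sqrt\lambda e+e_i/2$. Then $w^*=e/(2\sqrt\lambda)$ and $d_S=1/3$, while $|S|$, $d_K$ and $\|w^*\|^2$ are all of order $n$. On the other hand, leverage sampling uses fewer landmarks when $d_K\ll\sqrt{d_S/\lambda}$.

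**Remark.** In case (Q), Theorem 2 still approximates the weight vector. Continue the loss linearly beyond slack $G$ and divide $F$ by $G$. This preserves $w^*$ and gives case (L) with parameters $\lambda/G$ and $Gd$. By strong convexity, $\tilde O(G^7d/(\lambda\varepsilon^5))$ evaluations give $\lambda\|\hat w-w^*\|^2\le2\varepsilon$.

## 5 Lower bounds

The following theorem is proved in Appendix C.

**Theorem 3.** *Let $\ell$ be the $L_1$- or $L_2$-loss, let $\varepsilon_0=10^{-7}$, and let $402\le d\le1/\lambda\le n$. Consider all instances with $n$ points, $\kappa(x_i,x_i)\le1$, $d_S\le d$ and optimal slacks at most 2.*

*(a) On some such instance, every $w=\sum_i\alpha_ia_i$ with $F(w)\le F(w^*)+\varepsilon_0$ has $\tilde\Omega(\sqrt{d/\lambda})$ nonzero coefficients.*

*(b) Every randomized adaptive algorithm that returns such coefficients with probability at least $9/10$ on all these instances makes $\tilde\Omega(d/\lambda)$ kernel evaluations in the worst case.*

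Here $\tilde\Omega(x)$ means at least $\lfloor x/(c\ln n)^c\rfloor$ for an absolute constant $c$. The hard instances use a linear kernel.

## 6 Conclusions

We have determined, up to logarithmic factors at fixed accuracy, how the worst-case number of landmarks depends on the effective dimension of the support vectors. This covers the $L_1$-loss and the $L_2$-loss with bounded slacks. For the $L_1$-loss we have also determined the number of kernel evaluations.

We do not know whether Theorem 2 can be achieved in polynomial time, or whether it holds for the unmodified $L_2$ objective. The dependence on $\varepsilon$ has not been optimized, and the algorithms have not been tested numerically.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *Let $z$ be a random vector in dimension at most $n$, and let $M=\mathbb Ezz^\top$. Suppose $z^\top(M+\rho I)^{-1}z\le t$, where $\rho>0$ and $t\ge1$. The empirical second moment $\widehat M$ of at least $\Lambda t$ independent copies satisfies $M\preceq2\widehat M+\rho I$ with probability at least $1-1/\Lambda$.*

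*Proof.* The matrix $(M+\rho I)^{-1/2}(zz^\top+\rho I)(M+\rho I)^{-1/2}$ is positive semidefinite, has mean $I$, and has norm at most $t+1$. By the matrix Chernoff bound (Tropp 2012), the average of $N$ copies is at least $I/2$ except with probability $ne^{-N/(8(t+1))}\le1/\Lambda$. ∎

The next lemma shows that the players of Algorithm 2 have a good fixed strategy. The removal of high-leverage points in its proof is related to an argument of Cohen et al. (2015).

**Lemma 2.** *With probability at least $0.99$ over the pools, there exist $v^\circ\in\mathcal V_{\rm sp}$ and combinations $w_j^\circ$ of $C_j$ with mass at most $B_j$, $1\le j\le J$, such that $w^\circ=v^\circ+\sum_jw_j^\circ$ satisfies*

$$
\sum_j\|w_j^\circ\|\le\frac{5\varepsilon}{\sqrt{\lambda\Lambda}},\qquad
\|v^\circ\|\le\|w^*\|+\sum_j\|w_j^\circ\|,\qquad
\frac1n\sum_i\langle a_i,w^\circ-w^*\rangle^2\le\varepsilon^2.
$$

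*Proof.* We apply Lemma 1, or Markov's inequality with factor $\Lambda$, a total of $O(J+\log k)=O(\Lambda/c_0)$ times. For large $c_0$, all these events hold together with probability at least $0.99$.

*Step 1: a partition.* Put $b_i=g_ia_i/G$ and $\Gamma_E=\frac1n\sum_{i\in E}b_ib_i^\top$. Since $\Gamma_E\preceq\frac1n\sum_{i\in S}a_ia_i^\top$, we have $\operatorname{tr}\Gamma_E(\Gamma_E+\lambda I)^{-1}\le d$ for every $E$. The inequality $\ln(1+x)\le\frac x{1+x}(1+\ln(1+x))$ then gives

$$
0\le\ln\det(I+\Gamma_E/\lambda)\le d\big(1+\ln(1+1/\lambda)\big)\le\Lambda d/2.
$$

Given a set $E$ and a threshold $t$, repeatedly remove a point with $b_i^\top(\Gamma_E+\lambda I)^{-1}b_i>t$, updating $E$ each time. Each removal lowers the log-determinant by more than $t/n$. So at most $\Lambda dn/(2t)$ points are removed.

For $j=0,\dots,J$, apply this with $t=2^jk$ to the points not yet assigned, and let $E_j$ be the survivors. Nothing is removed at stage $J$, because $2^Jk\ge1/\lambda$. With $\Gamma_j=\Gamma_{E_j}$, the partition satisfies

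$$
b_i^\top(\Gamma_j+\lambda I)^{-1}b_i\le2^jk\quad(i\in E_j),\qquad
\pi_j:=|E_j|/n\le\Lambda dp_j\quad(j\ge1).
$$

Put $\bar b_j=\frac1n\sum_{i\in E_j}b_i$ and $w_j^*=G\bar b_j/\lambda$. By (2), $w^*=\sum_{j\ge0}w_j^*$.

*Step 2: the set $E_0$.* Let $\tau_i=b_i^\top(\Gamma_0+\lambda I)^{-1}b_i$ on $E_0$, and $\tau_i=0$ elsewhere. For the analysis, keep each term $i$ among $i_{k+1},\dots,i_{k+\Lambda k}$ with probability $\tau_i/k$. The expected number kept is at most $\Lambda d$, so at most $\Lambda^2d$ are kept. Let $P$ project onto their span.

Apply Lemma 1 to the vector that equals $\sqrt{k/\tau_i}\,b_i$ for a kept term and zero otherwise. It gives $(I-P)\Gamma_0(I-P)\preceq\lambda I$. The ordered eigenvalues of this matrix are also at most those of $\Gamma_0$. Since $\min(x,\lambda)\le2\lambda x/(x+\lambda)$, its trace is at most $2\lambda d$.

The vector $\frac G{\lambda s}\sum_{r\le s}b_{i_r}\mathbf 1[i_r\in E_0]$ is independent of $P$ and has mean $w_0^*$. After applying $I-P$, its variance is at most $2G^2d/(\lambda s)$. Use Markov's inequality at powers of two and monotonicity in between. For every $s\le k$, the vector $w_0^*$ is then within $A/\sqrt s$ of the span of the kept points and $a_{i_1},\dots,a_{i_s}$.

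*Step 3: the sets $E_j$, $j\ge1$.* Let $\widehat\Gamma_j$ and $\hat\pi_j$ be the empirical versions of $\Gamma_j$ and $\pi_j$ on $C_j$. Then $\Gamma_j\preceq2\widehat\Gamma_j+\lambda I$ and $\hat\pi_j\le\Lambda\pi_j$.

By Cauchy–Schwarz, $\bar b_j\bar b_j^\top\preceq\pi_j\Gamma_j$. Hence $\zeta=(2\widehat\Gamma_j+\lambda I)^{-1}\bar b_j$ satisfies

$$
2\zeta^\top\widehat\Gamma_j\zeta+\lambda\|\zeta\|^2\le\pi_j.
$$

Put $e_j=G\zeta$, so that $\|e_j\|^2\le G^2\pi_j/\lambda\le A^2p_j$. The vector $w_j^*-e_j=2G\widehat\Gamma_j\zeta/\lambda$ is a combination of $C_j$. By Cauchy–Schwarz, its mass is at most $G\sqrt{2\pi_j\hat\pi_j}/\lambda$.

Next let $\tilde w_j=\frac G{\lambda k}\sum_{r\le k}b_{i_r}\mathbf 1[i_r\in E_j]$. By Markov's inequality, its mass is at most $\Lambda G\pi_j/\lambda$, and

$$
\|\tilde w_j-w_j^*\|^2\le\frac{\Lambda G^2\pi_j}{\lambda^2k}\le\frac{A^2p_j}{\lambda k}.
$$

Define $w_j^\circ=w_j^*-e_j-\tilde w_j$. Its mass is at most $2\Lambda G\pi_j/\lambda\le B_j$. Also

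$$
\sum_j\|w_j^\circ\|\le\sum_{j\ge1}2^{-j/2}\Big(\frac A{\sqrt k}+\frac A{k\sqrt\lambda}\Big)\le\frac{5\varepsilon}{\sqrt{\lambda\Lambda}}.
$$

*Step 4: the vector $v^\circ$.* Put

$$
v=w^*-\sum_{j\ge1}w_j^\circ=w_0^*+\sum_{j\ge1}(\tilde w_j+e_j).
$$

Let $I_v$ consist of the points kept in Step 2 and those of $i_1,\dots,i_k$ that lie outside $E_0$. The latter number at most $\Lambda k\sum_{j\ge1}\pi_j\le\Lambda^2d$. Hence $|I_v|\le\lambda A^2$.

The span of $I_v$ contains every $\tilde w_j$, and $\sum_j\|e_j\|\le3A/\sqrt k$. So $v$ satisfies (4). Its projection $v^\circ$ onto $V$ also satisfies (4) and has the stated norm bound. Thus $v^\circ\in\mathcal V_{\rm sp}$.

Finally, $e=w^*-w^\circ=v-v^\circ$ is orthogonal to $V$, and $\|e\|\le4A/\sqrt k$. Lemma 1 on $C_0$, with $z=a_i$ and $\rho=1/k$, gives $\frac1n\sum_i\langle a_i,e\rangle^2\le16A^2/k^2\le\varepsilon^2$. ∎

**Lemma 3.** *Given the past, an output $\hat y$ of $\mathrm{Estimate}_j(y,B)$ satisfies $\mathbb E\hat y=y$ and $\mathbb E\|\hat y-y\|^2\le B^2/p_j$. For any $T$ calls with the same $j$ and $B$, and every $a$ with $\|a\|\le1$, we always have*

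$$
\sum_t\langle a,\hat y_t\rangle^2\le4B^2/p_j^2.
$$

*Proof.* The first two statements follow from the definition. Each correction $(I-P_j)y'$ is orthogonal to the current span and belongs to every later span. The corrections are therefore mutually orthogonal, and each has norm at most $B$. By Bessel's inequality, the sum is at most $2TB^2+2B^2/p_j^2$. It remains to note that $T\le p_j^{-2}$. ∎

We also use two standard regret bounds.

- **(R1)** (Cesa-Bianchi et al. 2007). Start from the uniform distribution on $N$ actions and update $q_{t+1}(a)\propto q_t(a)(1-\eta c_t(a))$, where $|\eta c_t(a)|\le\frac12$. The regret against $a$ is at most $\eta^{-1}\ln N+\eta\sum_tc_t(a)^2$.
- **(R2)** (Duchi et al. 2010). For payoffs $\langle\beta,z_t\rangle-r(\beta)$ with $r$ closed and convex, run proximal ascent with step $\eta$ from a minimizer $\beta_1$ of $r$. The regret against $\beta$ is at most $\|\beta-\beta_1\|^2/(2\eta)+\frac\eta2\sum_t\|z_t\|^2$.

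Let $\bar v$ and $\bar w_j$ be the time averages of $v_t$ and $w_{tj}$. Put

$$
\Delta=\hat w-\bar v-\sum_j\bar w_j,\qquad \Psi(w)=\frac\lambda2\|w\|^2+L(Xw).
$$

**Proposition 1.** *Fix $R$ and pools satisfying Lemma 2. Then $\mathbb E\|\Delta\|^2\le A^4/k^3$ and*

$$
\mathbb E\Psi(\hat w)\le(1+\varepsilon)\Big(\frac\lambda2\|w^*\|^2+L(Xw^\circ)\Big)+O(\varepsilon).
$$

*Proof.* The estimation errors are martingale differences. Lemma 3 therefore gives $\mathbb E\|\Delta\|^2\le T^{-1}\sum_jB_j^2/p_j\le A^4/k^3$.

By Lemma 3 and the triangle inequality,

$$
\Big(\sum_t\|X\hat w_t\|_m^2\Big)^{1/2}\le\frac{2k}{\sqrt\lambda}+2JA^2\le\varepsilon T.
$$

Step 5 has step size $4/(\varepsilon T)$, so (R2) yields

$$
TL(X\hat w)\le\sum_t\big(\langle u_t,\hat w_t\rangle-L^*(\beta_t)\big)+4\varepsilon T. \tag{5}
$$

Lemma 3 with $B=3$ shows that Step 4 meets the condition of (R1), with regret at most $(12\ln(2n)+3)/p_j\le\Lambda/p_j$. Since $w_j^\circ/B_j$ is a convex combination of the actions,

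$$
\sum_t\langle\hat h_{tj},w_{tj}-w_j^\circ\rangle\le\Lambda A^2.
$$

The vector $h_{tj}$ is the gradient of $\frac\mu2\|w\|^2+\langle u_t,w\rangle$ at $w_{tj}$. By unbiasedness and convexity,

$$
\mathbb E\sum_t\Big(\frac\mu2\|w_{tj}\|^2+\langle u_t,w_{tj}\rangle\Big)
\le\mathbb E\sum_t\Big(\frac\mu2\|w_j^\circ\|^2+\langle u_t,w_j^\circ\rangle\Big)+\Lambda A^2. \tag{6}
$$

Step 2 gives

$$
\frac\lambda2\|v_t\|^2+\langle u_t,v_t\rangle\le\frac\lambda2\|v^\circ\|^2+\langle u_t,v^\circ\rangle. \tag{7}
$$

In the expectation of (5), we may replace $\hat w_t$ by $v_t+\sum_jw_{tj}$. Add (6) over $j$ and (7) over $t$, and use $\langle u_t,w^\circ\rangle-L^*(\beta_t)\le L(Xw^\circ)$. By Jensen's inequality and Lemma 2,

$$
\begin{aligned}
&\mathbb E\Big[L(X\hat w)+\frac\lambda2\|\bar v\|^2+\frac\mu2\sum_j\|\bar w_j\|^2\Big]\\
&\quad\le L(Xw^\circ)+\frac\lambda2\|v^\circ\|^2+\frac\mu2\sum_j\|w_j^\circ\|^2+4\varepsilon+\frac{J\Lambda A^2}{k^2}\\
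&\quad\le L(Xw^\circ)+\frac\lambda2\|w^*\|^2+O(\varepsilon).
\end{aligned}
$$

Since $(1+1/\varepsilon)(J+1)\le\Lambda/\varepsilon$, we also have

$$
\lambda\|\hat w\|^2\le(1+\varepsilon)\lambda\|\bar v\|^2+\mu\Big(\sum_j\|\bar w_j\|^2+\|\Delta\|^2\Big).
$$

The bound $\mu A^4/k^3\le\varepsilon$ completes the proof. ∎

**Proof of Theorem 1.** We may assume that $\varepsilon$ is below a small absolute constant. Let $R$ contain each training point once, and take $\mathcal V=\mathcal V_{\rm ball}$.

Lemma 2 gives $L(Xw^\circ)\le L(Xw^*)+2\varepsilon$. Hence $\mathbb E\Psi(\hat w)\le F(w^*)+O(\varepsilon)$. For every $w$, either $\Psi(w)=F(w)$ or $\Psi(w)>2$. In particular, $\Psi\ge F(w^*)$ everywhere. By Markov's inequality, with probability at least $0.99$,

$$
F(\hat w)=\Psi(\hat w)\le F(w^*)+O(\varepsilon).
$$

The expected number of landmarks is at most $2\Lambda k+2k$. We abort if 100 times this number is exceeded, and we rescale $\varepsilon$ by a constant. For the two SVM losses, Steps 2 and 5 are explicit projections, so the arithmetic cost is polynomial. ∎

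## Appendix B: Proof of Theorem 2

Let $\mathcal W$ be the set of $w$ with $\|w\|\le3A$ that lie within $9A/\sqrt s$ of a $3s$-sparse vector for every $1\le s\le k$. The covering argument below follows the mistake-bound technique of Zhang (2002).

**Lemma 4.** *In case (L), let $R$ consist of $m=\lceil\Lambda^2A/\varepsilon^3\rceil$ independent uniform indices. With probability at least $1-\varepsilon$, every $w\in\mathcal W$ satisfies $F(w)\le(1+\varepsilon)^3\Psi(w)+O(\varepsilon)$.*

*Proof.* Fix $\sigma\ge\varepsilon/4$ and put $s=\lceil A/\sigma\rceil\le k$. Start from a $3s$-sparse approximation $w'$ of $w$. While some $|\langle a_i,w-w'\rangle|$ exceeds $\sigma$, add $\pm\sigma a_i$ to $w'$ with the matching sign. Each step lowers $\|w-w'\|^2$ by at least $\sigma^2$, so there are at most $81s$ steps.

There are $n^{O(s)}$ possible supports for $w'$. Taking a net of decision values for each, we see that the loss vectors $(\ell(\langle a_i,w\rangle))_{i\le n}$, $w\in\mathcal W$, have a $2\sigma$-net in the maximum norm of log-size $O(\Lambda(1+A/\sigma))$.

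Put $\theta_h=(1+\varepsilon)^h-1$ and $\delta_h=\theta_{h+1}-\theta_h$. All losses are at most $1+3A$. So only $O(\Lambda/\varepsilon)$ values of $h$ matter, and they have $\delta_h=O(A)$.

Let $p_w(\theta)$ and $\hat p_w(\theta)$ be the fractions of the training set and of $R$ on which the loss exceeds $\theta$. Use the net with $\sigma=\delta_h/4$. Thresholding the net point nearest to $w$ at $\theta_h+\delta_h/2$ gives a set between $\{\text{loss}>\theta_{h+1}\}$ and $\{\text{loss}>\theta_h\}$.

For a fixed set, Chernoff's inequality gives $p\le(1+\varepsilon)\hat p+2x/(\varepsilon m)$ except with probability $e^{-x}$. By a union bound, with probability at least $1-\varepsilon$, for all $h$ and $w$,

$$
p_w(\theta_{h+1})\le(1+\varepsilon)\hat p_w(\theta_h)+O\Big(\frac{\Lambda A}{\delta_h\varepsilon m}\Big).
$$

The average training loss is therefore at most

$$
\theta_2+\sum_{h\ge1}\delta_{h+1}p_w(\theta_{h+1})
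\le3\varepsilon+(1+\varepsilon)^3\sum_{h\ge1}\delta_{h-1}\hat p_w(\theta_h)+O\Big(\frac{\Lambda^2A}{\varepsilon^2m}\Big).
$$

The last sum is at most $L(Xw)$. ∎

**Proof of Theorem 2.** Draw $R$ as in Lemma 4, independently of the pools, and take $\mathcal V=\mathcal V_{\rm sp}$. Condition on pools satisfying Lemma 2.

We first show that $\hat w\in\mathcal W$ whenever $\|\Delta\|\le A/\sqrt k$. We use Maurey's sampling argument: a convex combination of vectors of norm at most $B$ is within $B/\sqrt N$ of an average of $N$ of them. Fix $s\le k$.

- If $s\ge\lambda A^2$, apply the argument to $\bar v$ with $N=\lfloor s/(\lambda A^2)\rfloor$. The error is at most $3A/\sqrt s$. The $N$ chosen vectors have at most $s$ indices in their sets $I_v$, and they share $i_1,\dots,i_s$. By (4), $\bar v$ is within $7A/\sqrt s$ of a $2s$-sparse vector.
- If $s<\lambda A^2$, then $\|\bar v\|\le2A/\sqrt s$, so the zero vector suffices.
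- The vector $\sum_j\bar w_j$ has mass at most $A^2/k\le A$. It is therefore within $A/\sqrt s$ of an $s$-sparse vector.

Each of $\bar v$, $\sum_j\bar w_j$ and $\Delta$ has norm at most $A$, so $\hat w\in\mathcal W$.

Let $\mathcal G$ be the event that Lemma 4 holds and $\|\Delta\|\le A/\sqrt k$. By Proposition 1, $\Pr(\mathcal G)\ge1-2\varepsilon$. Since $w^\circ$ does not depend on $R$, averaging Proposition 1 over $R$ gives $\mathbb E\Psi(\hat w)\le F(w^*)+O(\varepsilon)$. As $\Psi\ge0$,

$$
\mathbb E\big[(F(\hat w)-F(w^*))\mathbf 1_{\mathcal G}\big]
\le(1+\varepsilon)^3\mathbb E\Psi(\hat w)+O(\varepsilon)-(1-2\varepsilon)F(w^*)=O(\varepsilon).
$$

Markov's inequality and a constant rescaling of $\varepsilon$ give the stated accuracy.

The expected number of kernel evaluations is at most

$$
2\Lambda k(m+2\Lambda k)+\sum_{j=1}^J\frac{2k}{2^j}\big(m+2^{j+1}\Lambda k\big)=\tilde O(km+k^2).
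$$

Since $d\le1/\lambda$, we have $k=\tilde O(\sqrt{d/\lambda}/\varepsilon^2)$, so this is $\tilde O(d/(\lambda\varepsilon^5))$. Aborting at 100 times the bound completes the proof. ∎

## Appendix C: Proof of Theorem 3

In this appendix, $\Lambda=\lceil c_0\ln n\rceil$ for a large constant $c_0$. Replace $d$ by $\lfloor\min\{d/402,\,1/(\lambda\Lambda^{15})\}\rfloor$. If this is zero, the claims are vacuous. Otherwise only logarithmic factors are lost.

Put $M=\sqrt{d/\lambda}$. Let $D$ be the largest power of two at most $M/\Lambda^5$, and $D_0$ the smallest power of two at least $d\Lambda^2$. Then $D_0\le D\le n/\Lambda^5$.

**The random instance.** Take one *block* for each power of two in $[D_0,D]$, and $\Lambda$ further *top blocks* of size $D$. There are $H\le2\Lambda$ blocks, and block $h$ has $D_h$ cells.

Each point $i$ receives an independent uniform cell $c_h(i)$ and sign $s_h(i)$ in each block. Let $z_i$ be the unit vector with entry $s_h(i)/\sqrt H$ at cell $c_h(i)$ of block $h$. Each point also receives a uniform *cluster* $b=b(i)\in\{1,\dots,d\}$.

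The first $\lfloor n/2\rfloor$ points have type $t_i=0$. The others have independent uniform types $t_i=\pm1$. Let $e_b,e'_b,f_i$ be orthonormal vectors orthogonal to all blocks, and put

$$
a_i=\begin{cases}
\sqrt{\lambda d}\,(e_b+20f_i+z_i),&t_i=1,\\
\sqrt{\lambda d}\,(20e_b+e'_b+z_i),&t_i=-1,\\
\sqrt{\lambda d}\,(21e_b+e'_b)+z_i/2,&t_i=0.
\end{cases}
$$

Fix any labels and put $\psi(x_i)=y_ia_i$. All norms are at most 1, and types $\pm1$ have the same norm.

For $w=\sum_i\alpha_ia_i$, put $u_i=\sqrt{\lambda d}\,\alpha_i$ if $t_i\ne0$, and $u_i=\alpha_i/2$ otherwise. Define $Y_h(u)\in\mathbb R^{D_h}$ by

$$
Y_h(u)_c=\sum_{i:c_h(i)=c}s_h(i)u_i.
$$

**Lemma 5.** *With probability at least $0.98$, we have $d_S\le402d$, all optimal slacks are at most 2, and*

$$
\sum_{h\text{ top}}\|Y_h(u)\|_1\ge\frac\Lambda2\|u\|_1\quad\text{whenever }|\operatorname{supp}u|\le D/256. \tag{8}
$$

*On the same event, every $w$ with $F(w)\le F(w^*)+\varepsilon_0$ satisfies*

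$$
\sum_it_iu_i\ge M/10, \tag{9}
$$

$$
\|Y_h(u)\|_1\le\Lambda^3D_h\quad\text{for all }h. \tag{10}
$$

*Proof.* For large $c_0$, the exceptional events below have total probability at most $0.02$.

*The optimum.* Let $S=\{i:t_i=1\}$. By Chernoff's inequality, each cluster contains between $0.24n/d$ and $0.26n/d$ points of $S$, and at most $n/d$ points of type 0. Each cell contains at most $2n/D_0$ points.

Let $Z$ have rows $z_i^\top$, $i\in S$. The Gram matrix of $(a_i)_{i\in S}$, divided by $\lambda n$, equals $U+\frac dnZZ^\top$. Here $U$ depends only on the types and clusters. In the maximum row-sum norm,

$$
\|U\|_\infty\le0.27,\qquad \frac dn\|Z\|_\infty\|Z^\top\|_\infty\le\frac2{\Lambda^2}.
$$

For the $L_1$-loss, put $g=\mathbf 1$ on $S$. For the $L_2$-loss, put $g=(I+U+\frac dnZZ^\top)^{-1}\mathbf 1$. A Neumann series gives $g_i\in[\frac12,\frac32]$.

In the second case, put $W=(I+U)^{-1}$. Then $\|W\|_\infty\le2$ and

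$$
Z^\top g=Z^\top W\mathbf 1-\tfrac dnZ^\top WZ\,Z^\top g.
$$

Thus $\|Z^\top g\|_\infty\le2\|Z^\top W\mathbf 1\|_\infty$. Both $\mathbf 1$ and $W\mathbf 1$ are independent of the signs. For either loss, Hoeffding's inequality gives $\|Z^\top g\|_\infty=O\big(\sqrt{\Lambda n/(HD_0)}\big)$.

Consider the vector $\frac1{\lambda n}\sum_{i\in S}g_ia_i$. Its block part is $\frac MnZ^\top g$. This part contributes at most $O\big(\sqrt{\Lambda d/(\lambda nD_0)}\big)\le\frac14$ in absolute value to any margin.

Points outside $S$ therefore have margin at least $20\cdot0.12-\frac14>1$. Points of $S$ have margin in $(-1,1)$ for the $L_1$-loss, and margin $1-g_i$ for the $L_2$-loss. So (2) holds, this vector is $w^*$, and $S$ is its set of support vectors. Moreover, $d_S\le\operatorname{tr}K_S/(\lambda n)\le402d$.

*Proof of (9).* Put $\varphi(w)=\sqrt{\lambda/d}\,\big\langle\sum_b(e_b-21e'_b),w\big\rangle$. Then $\varphi(a_i)=\lambda t_i$ and $\varphi(w^*)\ge0.12$. Strong convexity gives $|\varphi(w-w^*)|\le22\sqrt{2\varepsilon_0}<0.02$. Hence $\sum_it_i\alpha_i\ge1/(10\lambda)$, which is (9).

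*Proof of (10).* For an arbitrary family $Y=(Y_h)$, put

$$
\chi_i(Y)=\sum_hs_h(i)(Y_h)_{c_h(i)},\qquad N(Y)=\sum_h\|Y_h\|_1/D_h.
$$

By symmetry and independence of the signs, $\mathbb E(-\chi_i(Y))_+\ge N(Y)/(2H)$.

Consider the average of $(-\chi_i(Y))_+$ over the type-0 points. By symmetrization and contraction, its expected largest deviation from its mean over $N(Y)\le1$ is at most a constant times

$$
\mathbb E\max_{h,c}\frac{D_h}n\Big|\sum_{i:t_i=0,\ c_h(i)=c}s_h(i)\Big|=O\big(\sqrt{D\Lambda/n}\big)=O(\Lambda^{-2}).
$$

The first equality uses Bernstein's inequality. By Markov's inequality and homogeneity, the average is at least $N(Y)/(4H)$ for all $Y$ simultaneously.

The margin of a type-0 point under $w$ is $m_i+\chi_i(Y(u))/(2H)$, where $m_i=\sqrt{\lambda d}\langle21e_b+e'_b,w\rangle$. The cluster sizes show that the average of $m_i^2$ is $O(\lambda\|w\|^2)=O(1)$. Both losses satisfy $\ell(z)\ge(-z)_+$, and $F(w)\le2$. Therefore $N(Y(u))=O(H^2)\le\Lambda^3$.

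*Proof of (8).* We use the expander argument of Berinde et al. (2008). Order a set of $r\le D/256$ points. Call a point's cell in a top block *repeated* if an earlier point of the set occupies it.

The number of repetitions does not depend on the order. It exceeds $\Lambda r/4$ with probability at most $2^{\Lambda r}256^{-\Lambda r/4}=2^{-\Lambda r}$. By a union bound, this happens for no such set.

Now order the support of $u$ by decreasing $|u_i|$. Summation by parts shows that the repeated cells carry total weight at most $\Lambda\|u\|_1/4$. In each cell, the absolute sum is at least the first weight minus the repeated weights. This proves (8). ∎

**Proof of Theorem 3.** (a) Take an instance satisfying Lemma 5. If $w$ had at most $D/256$ nonzero coefficients, then (8)–(10) would give

$$
\Lambda M/20\le\Lambda^4D\le M/\Lambda,
$$

which is false. Since $D=\tilde\Omega(M)$, the claim follows.

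(b) Suppose that an algorithm uses at most $Q\le D^2/\Lambda^5$ evaluations. By Lemma 5 and averaging, we can fix its random bits so that (8)–(10) hold together with probability at least $0.9\cdot0.98>0.88$.

*Exposed points.* For this part, regard the clusters as one more block, with $d$ cells and the types as signs. Strengthen the oracle as follows. For a queried pair of distinct points, it reports in each block whether they share a cell, and if so reveals their signs in that block. This determines the kernel entry. Diagonal entries are known in advance.

Call a point *exposed* in block $h$ once a query has found it sharing a cell, or once it has taken part in at least $D_h/2$ queries. Two facts follow from independence.

- Given the transcript and all other cells, the cell of an unexposed point is uniform over those not occupied by its query partners. There are at least $D_h/2$ such cells.
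- Given the transcript and all cells, the random signs of unexposed points are independent and uniform.

By the first fact, shared cells expose at most $4Q/D_h$ points in expectation. The query count exposes at most $4Q/D_h$ more. With probability at least $0.99$, every block therefore has at most $\Lambda^2Q/D_h$ exposed points.

Fix such a transcript. It determines $u$. Rank the entries of $u$ by decreasing absolute value, and put $r_0=D/512$ and $r_1=\Lambda^2Q/d$. We show that one of (8)–(10) fails with conditional probability at least $0.18$.

*Case 1: the points exposed in the cluster block have $\sum|u_i|<M/10$.* The remaining part of $\sum_it_iu_i$ is symmetric. Hence (9) fails with probability at least $\frac12$.

*Case 2: the first $r_0$ ranks have $\sum|u_i|\ge M/20$.* Let $E$ consist of these points and all points exposed in a top block. Then $|E|\le D/512+\Lambda^3Q/D\le D/256$. Write $u_E$ for the restriction of $u$ to $E$.

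Flipping all top-block signs outside $E$ preserves the conditional distribution. By the triangle inequality, with probability at least $\frac12$,

$$
\sum_{h\text{ top}}\|Y_h(u)\|_1\ge\sum_{h\text{ top}}\|Y_h(u_E)\|_1.
$$

If (8) holds, the right side is at least $\Lambda M/40>\Lambda^4D$. Then (10) fails.

*Case 3: neither condition holds.* The ranks in $(r_0,r_1]$ then have $\sum|u_i|\ge M/20$. So for some power of two $r\in[r_0,r_1]$, the ranks in $(r,2r]$ have $\sum|u_i|\ge M/\Lambda$. Each of the first $r$ entries thus has absolute value at least $M/(\Lambda r)$.

Choose a block with $D_h=\max\{D_0,Dr_0/r\}$. The bound on $Q$ gives

$$
\Lambda^2Q/D_h\le r/2,\qquad rD_h\le D^2,\qquad D_h\le512r.
$$

Let $E$ consist of $r/2$ of the first $r$ points that are unexposed in this block. Let $n_c$ count those in cell $c$.

Two points of $E$ share a cell with probability at most $2/D_h$. With probability at least $0.9$, we therefore have $\sum_cn_c^2=O(r^2/D_h)$. Hölder's inequality then gives

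$$
\sum_c\sqrt{n_c}\ge\frac{(r/2)^{3/2}}{(\sum_cn_c^2)^{1/2}}=\Omega\big(\sqrt{rD_h}\big).
$$

Fix such cells. Then

$$
\sigma:=\sum_c\Big(\sum_{i\in E,\ c_h(i)=c}u_i^2\Big)^{1/2}
=\Omega\Big(\frac{MD_h}{\Lambda\sqrt{rD_h}}\Big)=\Omega(\Lambda^4D_h).
$$

Let $\xi=\|Y_h(u_E)\|_1$. Khintchine's inequality with the constant of Szarek (1976) gives $\mathbb E\xi\ge\sigma/\sqrt2$. Minkowski's inequality gives $\mathbb E\xi^2\le\sigma^2$. By the Paley–Zygmund inequality, $\xi\ge\sigma/15$ with probability at least $0.4$.

Flipping all signs on $E$ in this block preserves $\xi$. At least one of the two sign choices has $\|Y_h(u)\|_1\ge\xi$. So (10) fails with probability at least $0.9\cdot0.4/2=0.18$.

Altogether, (8)–(10) hold with probability at most $1-0.99\cdot0.18<0.88$, a contradiction. Hence $Q>D^2/\Lambda^5=\tilde\Omega(d/\lambda)$. ∎
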